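\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Wacc}{W_{\mathrm{acc}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\mathbf{1}}

\title{A short proof that binary classical-quantum polar codes\\
can be partly decoded by a product strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be a channel with a binary input and a finite-dimensional quantum output. A polar code of length $N$ for $W$ carries about $N\,I(W)$ bits, where $I(W)$ is the symmetric Holevo information. Wilde, Landon-Cardinal, and Hayden showed that about $N\,I(\Wacc)$ of these bits, where $I(\Wacc)$ is the accessible information, can be decoded with $O(N^2)$ arithmetic operations on the outcomes of coherent product measurements. Only the remaining bits call for collective measurements. We give a short proof of this result that assumes no coding theorem and no polarization theorem. Its main step is a maximum principle that gives the number of good channels and their reliability together. The proof uses no martingale convergence, no bootstrapping, and no matrix inequality for the fidelity, and the triangle inequality takes the place of Sen's non-commutative union bound.
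\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes reach the symmetric capacity of every binary-input classical channel with an encoder and a decoder that run in time $O(N\log N)$~\cite{A09}. A recursive circuit turns $N$ channel uses into $N$ synthesized channels, one for each input bit. The sender puts information on the very reliable ones and freezes the rest. The receiver decodes by successive cancellation, testing for each bit with the help of those already found.

Wilde and Guha~\cite{WG} carried the construction over to channels with a classical input and a quantum output (cq channels). Each test in their decoder is a collective measurement of all $N$ outputs. Wilde, Landon-Cardinal, and Hayden~\cite{WLH} then showed that many of these tests can be replaced by a \emph{product strategy}: each output is measured separately and coherently, a reversible classical circuit processes the outcomes, and only the decision bit is read. Our purpose is to give a simple and complete proof of their main result \cite[Claim~1]{WLH}, which we state as follows.

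\begin{theorem}\label{thm:main}
Let $W$ be a cq channel with binary input and finite-dimensional output, and let $0<\beta<1/2$. As $N=2^n\to\infty$, the polar code for $W$ with parameter $\beta$ carries $N(I(W)+o(1))$ information bits, and it has a successive cancellation decoder with the following properties.
\begin{enumerate}
\item A product strategy decodes $N(I(\Wacc)+o(1))$ of the bits, in total time $O(N^2)$ on a quantum computer.
\item Each of the other $N(I(W)-I(\Wacc)+o(1))$ bits is decoded by one two-outcome collective measurement.
\item The block error probability, averaged over uniform information bits and frozen bits, is at most $2N\,2^{-N^\beta/2}$.
\end{enumerate}
\end{theorem}

As in Ref.~\cite{WLH}, an arithmetic operation on likelihoods or a fixed operation on one output counts as one time step, and no bound is claimed on the cost of the collective measurements. For any $\gamma<1/2$, choosing $\beta>\gamma$ makes the error $o(2^{-N^\gamma})$. This is the same decay as in Ref.~\cite{WLH}, although the prefactor there is of order $\sqrt N$.

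Most of the original proof lies in the results that it quotes. It needs the cq polarization theorem~\cite{WG}, which rests on martingale convergence and on two-sided inequalities between fidelity and Holevo information. It then needs the bootstrapping argument of Ar{\i}kan and Telatar for the speed of polarization~\cite{AT09}, the Fuchs-Caves formula for the fidelity~\cite{FC95}, and Sen's non-commutative union bound~\cite{Sen}.

Several of these pieces have since been revisited. The union bound has a short proof~\cite{OV}. Tal~\cite{Tal} simplified the argument for the speed, taking almost sure polarization as a hypothesis. For classical channels, martingale convergence can be avoided by bounding from below the progress made in one step~\cite{GX,AlT}, but the quantum version of such a bound, due to Hirche and Reeb~\cite{HR}, uses the Fawzi-Renner strengthening of strong subadditivity. Nasser and Renes~\cite{NR} treat general input alphabets by the martingale method. In a different direction, quantum belief propagation decodes all of the bits efficiently for symmetric pure-state channels and their heralded mixtures (see Ref.~\cite{MPPR} and the references there).

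Our proof never has to show that the synthesized channels converge. We consider the \emph{deficit} of a channel, which is its Holevo information minus the probability that a random line of its descendants becomes reliable at the required speed. One geometric series shows that a reliable channel has a small deficit. Every deficit is the average of the deficits of the two children, and every channel with appreciable information has a reliable descendant a bounded number of levels down. The supremum of the deficit over all channels therefore cannot be positive. To our knowledge this argument is new. It asks so little of the reliability parameter that we can define that parameter through measurement statistics and do without the theory of the fidelity.

The other ideas are borrowed. The decoder, and the nesting of two sets of good channels on which it depends, are those of Ref.~\cite{WLH}. The closest precursor of our main step is Lemma~2 of \c{S}a\c{s}o\u{g}lu, Telatar, and Ar{\i}kan~\cite{STA}. They also use a run of consecutive squarings, but combine it with martingale convergence and treat the speed separately. Following the logarithm of the reliability parameter along a random path goes back to Ref.~\cite{AT09}. Further credits appear where the ideas are used.

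Section~\ref{sec:prelim} fixes notation and lists the textbook facts that we assume. Section~\ref{sec:helstrom} proves two estimates for a single channel. Section~\ref{sec:review} recalls the code, Section~\ref{sec:good} counts the good channels, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

A \emph{channel} is a map $V:x\mapsto\rho_x$ from $\{0,1\}$ to density operators on a finite-dimensional space. Classical channels are those with diagonal $\rho_x$. Logarithms are to base two, and bits are added modulo two. With $H$ the von Neumann entropy and $\bar\rho\equiv(\rho_0+\rho_1)/2$, the symmetric Holevo information is
\[
I(V)\equiv H(\bar\rho)-\tfrac12\big[H(\rho_0)+H(\rho_1)\big].
\]
A measurement (POVM) $\Lambda=\{\Lambda_y\}$ with finitely many outcomes turns $V$ into a classical channel $V_\Lambda$, with transition probabilities $p_x(y)\equiv\Tr\{\Lambda_y\rho_x\}$. We write $\Wacc$ for a channel $W_\Lambda$ that maximizes $I(W_\Lambda)$. The maximum is attained~\cite{Dav} and is called the accessible information.

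We quantify reliability by the least Bhattacharyya overlap that a measurement can achieve:
\begin{equation}\label{eq:Z}
Z(V)\equiv\inf_\Lambda\sum_y\sqrt{p_0(y)\,p_1(y)},
\qquad L(V)\equiv-\log Z(V)\in[0,\infty].
\end{equation}
Fuchs and Caves~\cite{FC95} proved that $Z(V)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$, so the codes below are exactly those of Ref.~\cite{WLH}. No proof below uses this identity.

We assume two textbook facts about entropy~\cite[Chapters 11 and 12]{NC}. The first is the pair of mixing inequalities
\begin{equation}\label{eq:mix}
\sum_j q_jH(\sigma_j)\le H\Big(\sum_j q_j\sigma_j\Big)\le\sum_j q_jH(\sigma_j)+H(q),
\end{equation}
for states $\sigma_j$ and a probability vector $q$. They imply $0\le I(V)\le1$. The second is Holevo's bound combined with Fano's inequality: if some measurement guesses a uniform input of $V$ with error probability $\varepsilon$, then
\begin{equation}\label{eq:fano}
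I(V)\ge1-h_2(\varepsilon),
\end{equation}
where $h_2$ is the binary entropy. We need \eqref{eq:fano} only to show that there are not too many good channels.

\section{The Helstrom Measurement}\label{sec:helstrom}

Split $\rho_0-\rho_1=\Delta_+-\Delta_-$ into its positive and negative parts, and put $t\equiv\Tr\Delta_+=\Tr\Delta_-$. On a uniform input, a test $\{M,\id-M\}$ errs with probability $\frac12(1-\Tr\{M(\rho_0-\rho_1)\})$. This is smallest when $M$ projects onto the nonnegative eigenspace of $\rho_0-\rho_1$. That test is the Helstrom measurement~\cite{Hel}, and its error probability is $p_e(V)\equiv(1-t)/2$. For a classical channel it compares the two likelihoods.

\begin{lemma}\label{lem:single}
\emph{(a)} Every channel satisfies $p_e(V)\le Z(V)/2$.

\emph{(b)} For every $\delta>0$ there is a $c>0$, independent of the output dimension, such that $I(V)\ge\delta$ implies $L(V)\ge c$.
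\end{lemma}

\begin{proof}
(a) Measuring any $\Lambda$ and guessing the likelier input is a test, and its error probability is $\frac12\sum_y\min\{p_0(y),p_1(y)\}\le\frac12\sum_y\sqrt{p_0(y)p_1(y)}$.

(b) We use the common-mixture trick of Alicki and Fannes~\cite{AF}, in Winter's form~\cite{Win}. Since $I(V)>0$, we have $t>0$. Put $\sigma_0\equiv\Delta_-/t$, $\sigma_1\equiv\Delta_+/t$, and $\lambda\equiv t/(1+t)\le1/2$. Then one state has the three decompositions
\[
(1-\lambda)\rho_0+\lambda\sigma_0=(1-\lambda)\rho_1+\lambda\sigma_1
=(1-\lambda)\bar\rho+\tfrac\lambda2\sigma_0+\tfrac\lambda2\sigma_1 .
\]
Average the upper bounds in \eqref{eq:mix} for the first two, and compare with the lower bound for the third. The terms $H(\sigma_x)$ cancel, leaving $(1-\lambda)I(V)\le h_2(\lambda)$. Hence $h_2(\lambda)\ge\delta/2$, so $t\ge\lambda$ is at least a positive number that depends only on $\delta$.

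For the Helstrom measurement $p_0(0)-p_1(0)=t$, so $\sqrt{p_0(0)}-\sqrt{p_1(0)}\ge t/2$. Therefore
\[
Z(V)\le1-\tfrac12\sum_y\Big(\sqrt{p_0(y)}-\sqrt{p_1(y)}\Big)^2\le1-t^2/8.\qedhere
\]
\end{proof}

\section{Decoding Classical-Quantum Polar Codes}

\subsection{Review}\label{sec:review}

Take independent uniform bits $u,v$, and send $u+v$ and $v$ through two copies of $V$. The channel $V^-$ leads from $u$ to the two outputs. The channel $V^+$ leads from $v$ to the two outputs together with a classical copy of $u$. The following relations are known~\cite{A09,WG}. With definition \eqref{eq:Z}, the classical computations prove them directly.

\begin{lemma}\label{lem:step}
Every channel satisfies
\[
I(V^-)+I(V^+)=2I(V),\qquad L(V^+)\ge2L(V),\qquad L(V^-)\ge L(V)-1.
\]
\end{lemma}

\begin{proof}
Let $H_0$, $H_1$, $H_2$ be the average entropy of the pair of outputs given nothing, given $u$, and given $(u,v)$. Then $I(V^-)=H_0-H_1$ and $I(V^+)=H_1-H_2$. Since $(u+v,v)$ is uniform, $H_0-H_2=2I(V)$.

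Now let $\Lambda$ give overlap $z$ on $V$. Measure both outputs with $\Lambda$, and in the case of $V^+$ also read $u$. The outcomes have distributions
\begin{equation}\label{eq:rec}
p^+_v(u,y,y')=\tfrac12\,p_{u+v}(y)\,p_v(y'),\qquad
p^-_u(y,y')=\tfrac12\sum_v p_{u+v}(y)\,p_v(y').
\end{equation}
The overlap of $p_0^+$ and $p_1^+$ is $z^2$. Because the square root is subadditive, the overlap of $p_0^-$ and $p_1^-$ is at most
\[
\frac12\sum_{v,w}\Big(\sum_y\sqrt{p_v(y)\,p_{w+1}(y)}\Big)\Big(\sum_{y'}\sqrt{p_v(y')\,p_w(y')}\Big)=2z,
\]
where in each of the four terms one factor is $z$ and the other is $1$. Taking the infimum over $\Lambda$ gives $Z(V^+)\le Z(V)^2$ and $Z(V^-)\le2Z(V)$.
\end{proof}

Ar{\i}kan's encoder is defined by $G_1\equiv1$ and
\[
u_1^{2N}G_{2N}\equiv(a_1^NG_N,\;b_1^NG_N),\qquad a_j\equiv u_{2j-1}+u_{2j},\quad b_j\equiv u_{2j}.
\]
Send $u_1^NG_N$ through $N$ copies of $W$. The synthesized channel $W_N^{(i)}$ leads from $u_i$ to the $N$ outputs together with a classical copy of $u_1^{i-1}$, all bits other than $u_i$ being uniform. If $u_1^{2N}$ is uniform, then $a_1^N$ and $b_1^N$ are independent and uniform. Moreover, knowing $u_1^{2i-2}$ is the same as knowing $a_1^{i-1}$ and $b_1^{i-1}$. So, up to a relabeling of the output,
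\begin{equation}\label{eq:tree}
W_{2N}^{(2i-1)}=\big(W_N^{(i)}\big)^-,\qquad W_{2N}^{(2i)}=\big(W_N^{(i)}\big)^+ .
\end{equation}
The polar code with parameter $\beta$ puts its information bits on the good channels
\[
\cG_N(W,\beta)\equiv\big\{i:Z(W_N^{(i)})<2^{-N^\beta}\big\}.
\]
The other bits are frozen: they are drawn uniformly and are known to the receiver.

\subsection{The Good Channels Achieve the Holevo Rate}\label{sec:good}

The next statement is the one that Ref.~\cite{WLH} imports from Refs.~\cite{AT09,WG}. We deduce it from the two lemmas by a maximum principle.

\begin{theorem}\label{thm:good}
For every channel $W$ and every $0<\beta<1/2$, we have $|\cG_N(W,\beta)|/N\to I(W)$.
\end{theorem}

\begin{proof}
Start from any channel $V_0=V$, and let $V_n$ be $V_{n-1}^+$ or $V_{n-1}^-$ according to independent fair coin tosses. Define
\[
g(V)\equiv\Pr\big\{2^{-\beta n}L(V_n)\to\infty\big\},\qquad d(V)\equiv I(V)-g(V).
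\]
Shifting $n$ does not change the event, so $g(V)$ is the average of $g(V^-)$ and $g(V^+)$. By Lemma~\ref{lem:step}, the deficit $d$ has the same property:
\begin{equation}\label{eq:mean}
d(V)=\tfrac12\big[d(V^-)+d(V^+)\big].
\end{equation}

\emph{A reliable channel has a small deficit.} Let $K_j$ be the number of plus signs among the first $j$ tosses. For either result of toss $j$, Lemma~\ref{lem:step} gives $2^{-K_j}L(V_j)\ge2^{-K_{j-1}}L(V_{j-1})-2^{-K_j}$. Hence
\[
L(V_n)\ge2^{K_n}\big(L(V)-R\big),\qquad\text{where}\quad
R\equiv\sum_{j\ge1}2^{-K_j},\quad\mathbb{E}R=\sum_{j\ge1}(3/4)^j=3.
\]
By the law of large numbers, $K_n/n\to1/2>\beta$ almost surely. Thus $g(V)\ge\Pr\{R<L(V)\}$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
d(V)\le1-g(V)\le3/L(V).
\end{equation}

\emph{No channel has a positive deficit.} Let $D\le1$ be the supremum of $d$ over all channels of all dimensions, and suppose that $D>0$. Take $c$ from Lemma~\ref{lem:single}(b) with $\delta=D/2$, and fix $k\ge1$ with $3/(2^kc)\le D/2$. If $I(V)\ge D/2$, then $k$ plus steps lead from $V$ to a channel with $L\ge2^kc$, whose deficit is at most $D/2$ by \eqref{eq:markov}. By \eqref{eq:mean}, $d(V)$ is the average of this deficit and $2^k-1$ others, so
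\[
d(V)\le(1-2^{-k-1})\,D.
\]
If $I(V)<D/2$, the same bound holds because $d(V)\le I(V)$. This contradicts the definition of $D$. Therefore $g(W)\ge I(W)$.

\emph{Counting.} Take $V_0=W$ and $N=2^n$. By \eqref{eq:tree}, $V_n$ is $W_N^{(i)}$ for a uniformly random $i$. On the event that defines $g$, we have $L(V_n)>N^\beta$ for all large $n$. Hence
\[
\liminf_{n\to\infty}\frac{|\cG_N(W,\beta)|}{N}=\liminf_{n\to\infty}\Pr\{L(V_n)>N^\beta\}\ge g(W)\ge I(W).
\]
In the other direction, Lemma~\ref{lem:step}, Lemma~\ref{lem:single}(a), and \eqref{eq:fano} give
\[
N\,I(W)=\sum_iI(W_N^{(i)})\ge|\cG_N(W,\beta)|\,\big(1-h_2(2^{-N^\beta})\big).\qedhere
\]
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda$ be the measurement that induces $\Wacc$, and put $\cG\equiv\cG_N(W,\beta)$ and $\cE\equiv\cG_N(\Wacc,\beta)$. Measuring each of the $N$ outputs with $\Lambda$ turns $W_N^{(i)}$ into $W_{\mathrm{acc},N}^{(i)}$. Any measurement on the latter channel thus gives one on the former with the same statistics, so $Z(W_N^{(i)})\le Z(W_{\mathrm{acc},N}^{(i)})$ and $\cE\subseteq\cG$. By Theorem~\ref{thm:good}, applied to $W$ and to $\Wacc$, the sets $\cG$, $\cE$, and $\cG\setminus\cE$ have the stated sizes.

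\emph{The decoder.} The receiver first applies the isometry $\sum_y\sqrt{\Lambda_y}\otimes|y\rangle$ to each output. This adds registers $Y_1,\dots,Y_N$ which, if read, would give the outputs of $\Wacc$. An isometry leaves every $p_e(W_N^{(i)})$ unchanged. The receiver then treats the bits in order, using the values found so far in place of $u_1^{i-1}$.
\begin{itemize}
\item For $i\notin\cG$, the bit is already known.
\item For $i\in\cE$, the receiver applies the Helstrom measurement of the classical channel $W_{\mathrm{acc},N}^{(i)}$ to $Y_1,\dots,Y_N$. It projects onto the span of those $|y_1^N\rangle$ for which $u_i=0$ is at least as likely as $u_i=1$, or onto the complement.
\item For $i\in\cG\setminus\cE$, the receiver applies the Helstrom measurement of $W_N^{(i)}$, formed from the states after the isometries. This is the collective measurement.
\end{itemize}
Both kinds of test are block diagonal in $u_1^{i-1}$, so for each prefix they are projective measurements on the receiver's quantum registers. Let $\varepsilon_i$ be the error probability of test $i$ when it is given the true prefix and undisturbed registers. By Lemma~\ref{lem:single}(a), $\varepsilon_i\le\frac12\,2^{-N^\beta}$ for every $i\in\cG$.

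\emph{Error probability.} We use the standard telescoping (hybrid) argument; a bound of similar strength is used in Ref.~\cite{NR}. Fix $u_1^N$, and let $\psi$ purify the state after the isometries. Let $P_i$ be the projector for the correct outcome of test $i$ with the true prefix, and let $P_i\equiv\id$ for $i\notin\cG$. All bits are decoded correctly with probability $\|P_N\cdots P_1\psi\|^2$. Since $1-s^2\le2(1-s)$ and $\id-P_N\cdots P_1=\sum_iP_N\cdots P_{i+1}(\id-P_i)$, the triangle inequality gives
\[
1-\|P_N\cdots P_1\psi\|^2\le2\,\|\psi-P_N\cdots P_1\psi\|\le2\sum_{i\in\cG}\|(\id-P_i)\psi\|.
\]
The average of $\|(\id-P_i)\psi\|^2$ over uniform $u_1^N$ is $\varepsilon_i$. By concavity of the square root, the average block error probability is at most $2\sum_{i\in\cG}\sqrt{\varepsilon_i}\le2N\,2^{-N^\beta/2}$.

\emph{Running time.} For $i\in\cE$ we use Ar{\i}kan's recursion~\cite{A09}. By \eqref{eq:rec} and \eqref{eq:tree}, the pair of likelihoods for a block follows from one pair for each half of the block in $O(1)$ additions and multiplications. The decision bit is therefore computed from $y_1^N$ in $O(N)$ operations.\footnote{Floating-point numbers of $O(\log N)$ bits suffice. All terms are nonnegative, each passes through $O(N)$ roundings, and nonzero values are at least $2^{-O(N)}$. Both likelihoods can thus be found within a factor $\sqrt2$. This at most doubles $\varepsilon_i$, and the stated block error bound needs only $\varepsilon_i\le2^{-N^\beta}$.} The bits that play the role of $u$ in the plus steps are values on wires of the encoder, determined by the prefix. There are $O(N\log N)$ wires, and each is evaluated classically just once during the whole decoding.

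The receiver runs this computation reversibly on $Y_1,\dots,Y_N$, copies and measures the decision bit, and then undoes the computation. This implements the required projective measurement by a product strategy in time $O(N)$. Since $|\cE|\le N$, the total time is $O(N^2)$.
\end{proof}

Some fixed choice of the frozen bits does at least as well as the average. Also, freezing a further bit only replaces one $P_i$ by $\id$. By freezing $o(N)$ bits of $\cG\setminus\cE$, one can therefore keep the number of collective measurements at most $N(I(W)-I(\Wacc))$ for every $N$, with the same limiting rate and error bound.

\section{Conclusion}

For binary inputs and finite-dimensional outputs, we have derived the theorem of Wilde, Landon-Cardinal, and Hayden, including the polarization theorem beneath it, from textbook facts. The maximum principle uses three properties of channels: information is conserved in each step, $L$ at least doubles in a plus step and falls by at most one in a minus step, and $L$ is bounded away from zero when the information is. It gives no explicit estimate of the $o(1)$ terms, and we have not addressed the cost of the remaining collective measurements.

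\end{document}
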